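# Convergence Rates for Soft-Thresholded Varying Coefficients: An Inverse-Inequality Approach

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the convergence rate in Theorem 1 of Yang et al. (2023). Their argument uses a smooth extension across zero regions, a consistency lemma, bracketing entropy, two maximal inequalities and a general rate theorem. We replace these by one observation: the estimation error $u$, although not a spline, obeys the spline inverse inequality $\|u'\|_2\le Cq\|u\|_2$. The only concentration result needed is the matrix Chernoff bound.

The original statement needs two amendments. Its Hessian condition must be quantified, and its bound for coefficients in the sieve omits a ridge term. Section S5 gives a counterexample for each. Once quantified, the Hessian condition turns out to exclude zero regions, so Section S4 proves a complementary result without it. We do not treat their limit law or confidence intervals.

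We begin with notation. The data are $n$ independent copies of $(Y,X,W)$ with
$$Y=X^T\beta_0(W)+\epsilon,\qquad X\in\mathbb R^p,\quad W\in[0,1].$$
The error is independent of $(X,W)$, with mean zero and bounded variance, and $\beta_{0j}\equiv0$ for $j>\tilde p\ge1$. Write $\mathrm E_n$ for the sample mean, $\|Z\|_n^2=\mathrm E_nZ^2$, $|\cdot|$ for the Euclidean norm, and $\|u\|_2^2=\int_0^1|u|^2$. Functions under $\mathrm E$ or $\mathrm E_n$ are evaluated at $W$. Positive constants $c,C$ do not depend on $n$ or $j$, and $n$ is always taken large.

For thresholds $\alpha_j\in[c,C]$, the soft-thresholding map and its arctangent smoothing are
$$\zeta_j(t)=t+\tfrac12|t-\alpha_j|-\tfrac12|t+\alpha_j|,\qquad h_j(t)=H_\eta(t,\alpha_j)=t+\phi(t-\alpha_j)-\phi(t+\alpha_j),$$
where $\phi(x)=\pi^{-1}x\arctan(x/\eta)$. The maps $\zeta$ and $h$ act coordinatewise.

Let $\mathbb F$ be spanned by continuous B-splines $B=(B_1,\dots,B_q)^T$ of fixed degree $k\ge1$. The knot intervals, called cells, have lengths of order $1/q$. The thresholded sieve is $\mathbb S_{q,\alpha_j}=\zeta_j(\mathbb F)$. With $\theta_j=B^T\gamma_j$ and $\rho>0$, put
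$$l_n(\gamma)=\mathrm E_n\{Y-X^Th(\theta)\}^2+\rho\,\mathrm E_n|\theta|^2 .$$
Let $\hat\gamma$ and $\tilde\gamma$ be global minimizers of $l_n$ and $\mathrm El_n$, with splines $\hat\theta$ and $\tilde\theta$. The estimator is $\hat\beta=\zeta(\hat\theta)$.

Fix $m>1/2$ and an integer $d\le k$ with $d<m\le d+1$. A function is *$m$-smooth* on an interval if its derivatives of orders $0,\dots,d$ are bounded by $C$ there, and the last is Hölder with exponent $m-d$ and constant $C$.

## S1. Regularity conditions

The numbering follows Yang et al. (2023).

**(C1)** $\max_j|X_j|\le C$ almost surely.

**(C2)** The spectrum of $\mathrm E(XX^T\mid W)$ lies in $[c,C]$ almost surely.

**(C3)** $\mathrm E\exp(t\epsilon)\le\exp(\sigma^2t^2/2)$ for all real $t$.

**(C4)** For some radii $r_n\ge c$, with probability tending to one, $\lambda_{\min}\{l_n''(\gamma)\}\ge c/q$ whenever $|\gamma-\tilde\gamma|\le r_n$.

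**(C5)** $W$ has a density with values in $[c,C]$.

**(C6)** $q\asymp n^\nu$ with $0<\nu<1/2$, $\tilde p=o\{\min(n/q,q^{2m})\}$, $\rho=o(\tilde p^{1/2}q^{-m})$, and $\eta=o(q^{-m})$.

**(C7)** Each $\beta_{0j}$ is continuous, and is $m$-smooth on every component of $\{\beta_{0j}\ne0\}$.

Yang et al. ask that $l_n''$ have a bounded inverse around $\tilde\gamma$, and they use its convexity there. Condition (C4) makes this quantitative, $1/q$ being the scale of the B-spline Gram matrix. Their smoothing error $\nabla(\eta)$ is of order $\eta$, so (C6) agrees with theirs. Condition (C7) includes their standing smoothness assumption and makes the $\beta_{0j}$ equicontinuous. Condition (C3) is used only in Section S4.

Our proof is modelled on the analysis of linear spline estimators by Huang et al. (2002, 2004). Lemma 2(a) uses a rescaled Sobolev norm familiar from smoothing splines (Cox and O'Sullivan, 1990). Lemma 2(b) is a sampling inequality in the spirit of Utreras (1988) and Narcowich et al. (2005), with matrix concentration used as in Cohen et al. (2013). Soft-thresholded coefficient functions appear in Kang et al. (2018), and Yang et al. (2022) study a survival analogue.

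## S2. TECHNICAL DERIVATIONS

### S2.1 *Properties of $H_\eta$*

Direct calculation gives
$$0\le \frac{|x|}2-\phi(x)=\frac{|x|}{\pi}\arctan\frac{\eta}{|x|}\le\frac\eta\pi,\qquad \phi''(x)=\frac{2\eta^3}{\pi(\eta^2+x^2)^2}.$$
Thus $\phi''$ is a probability density, and $h_j'(t)=1-\int_{t-\alpha_j}^{t+\alpha_j}\phi''$. It follows that
$$h_j(0)=0,\qquad |h_j-\zeta_j|\le\eta,\qquad 0<h_j'<1.$$
Fix $\delta>0$, on which constants may now depend. The tails of $\phi''$ give
$$|h_j'(t)-\zeta_j'(t)|+|h_j''(t)|\le C\eta^3\qquad\text{if }\big||t|-\alpha_j\big|\ge\delta. \tag{S2.1}$$
If $|t^*|\ge\alpha_j+\delta$ and $\eta$ is small, then for **every** real $t$,
$$|t-t^*|\le C|h_j(t)-h_j(t^*)|,\qquad |h_j'(t)-h_j'(t^*)|\le C|t-t^*|. \tag{S2.2}$$
Indeed, $h_j'\ge1/2$ and $|h_j''|\le1$ outside $[-\alpha_j-\delta/2,\alpha_j+\delta/2]$. This settles the case where the segment from $t^*$ to $t$ misses that interval. Otherwise the segment has length at least $\delta/2$ outside the interval and at most $2\alpha_j+\delta$ inside it, and both bounds follow using $0<h_j'<1$.

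### S2.2 *Properties of B-splines*

We use three standard facts (de Boor, 2001; DeVore and Lorentz, 1993).

**(B1)** The $B_l$ are nonnegative and sum to one. The support $T_l$ of $B_l$ consists of at most $k+1$ cells. If $g=\sum_l\gamma_lB_l$, then $|\gamma_l|\le C\sup_I|g|$ for every cell $I\subset T_l$.

**(B2)** For $g\in\mathbb F$ and a cell $I$,
$$\sup_I|g'|\le Cq\sup_I|g|,\qquad \sup_Ig^2\le Cq\int_Ig^2.$$
Hence $\int_Ig'^2\le Cq^2\int_Ig^2$. Also, for fixed $\lambda<1$, we have $|g|\ge\lambda\sup_I|g|$ on a subinterval of length $c/q$.

**(B3)** A function that is $m$-smooth on $[0,1]$ is within $Cq^{-m}$ of $\mathbb F$ in the supremum norm.

## S3. TECHNICAL PROOFS

THEOREM 1: *Assume (C1), (C2) and (C4)–(C7), and either*
$$\text{(i) } r_n\ge c\,\tilde p^{1/2}\qquad\text{or}\qquad\text{(ii) } \tilde p\,(\rho^2+q\log n/n)\to0.$$
*Put $a_n=0$ if every $\beta_{0j}\in\mathbb S_{q,\alpha_j}$, and $a_n=q^{-m}$ otherwise. Then*
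$$\|\hat\beta-\beta_0\|_2=O_p\big[\tilde p^{1/2}\{(q/n)^{1/2}+a_n+\eta+\rho\}\big]. \tag{S3.1}$$
*In particular, under (i), or under (ii) with $\rho=O\{(q/n)^{1/2}+q^{-m}\}$,*
$$\|\hat\beta-\beta_0\|_2=O_p\{(\tilde pq/n)^{1/2}+\tilde p^{1/2}q^{-m}\}. \tag{S3.2}$$

Equation (S3.2) is the general rate of Yang et al. Equation (S3.1) with $a_n=0$ is their sieve rate, with the missing term $\rho$ restored.

Case (i) corresponds to their argument, since their Lemma 5 locates $\hat\gamma$ only within $o_p(\tilde p^{1/2})$ of $\tilde\gamma$. We shall see that it forces $\tilde p$ to be bounded. Case (ii) permits a fixed radius and diverging $\tilde p$. Its growth condition exceeds that of (C6) by a factor $\log n$, and we make no claim when both (i) and (ii) fail.

LEMMA 1: *Under the assumptions of Theorem 1, there is $\delta>0$ such that, for large $n$, $p=\tilde p$ and $|\beta_{0j}|\ge\delta$ on $[0,1]$ for all $j$. Under (i), $\tilde p$ is bounded, so (ii) holds and $\rho=o(q^{-m})$.*

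**Proof of Lemma 1:** Put $D(\theta)=\|h(\theta)-\beta_0\|_2$. Minimality of $\tilde\theta$, with (C2) and (C5), gives
$$cD(\tilde\theta)^2\le CD(\theta)^2+\rho\,\mathrm E(|\theta|^2-|\tilde\theta|^2),\qquad\theta\in\mathbb F^p. \tag{S3.3}$$
Taking $\theta=0$ shows that $D(\tilde\theta)^2\le C\tilde p$.

*Step 1: the loss is nearly flat below the threshold.* Let $S_{jl}=\sup_{T_l}|\tilde\theta_j|$, and let $r\le r_n$ be a positive constant. Shrink by a common factor the coefficients of $\tilde\theta_j$ that act on $T_l$. By (B1), this yields $\gamma$ with
$$|\gamma-\tilde\gamma|\le r,\qquad \sup_{T_l}|\theta_j|=(S_{jl}-r/C_0)_+,$$
where $C_0$ does not depend on $r$.

Suppose that along a subsequence this supremum is at most $\alpha_j-c$ for some $(j,l)$. The corresponding diagonal entry of $l_n''(\gamma)$ is
$$2\mathrm E_n\Big(\big[X_j^2h_j'(\theta_j)^2-\{Y-X^Th(\theta)\}X_jh_j''(\theta_j)+\rho\big]B_l^2\Big).$$
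Here $\mathrm E\{Y-X^Th(\theta)\}^2\le C\tilde p$, because $D(\theta)\le D(\tilde\theta)+r$. By (S2.1), Cauchy–Schwarz and (C6), the entry has expected absolute value at most
$$C\{(\eta^6+\rho)/q+\eta^3(\tilde p/q)^{1/2}\}=o(1/q).$$
This contradicts (C4). Therefore
$$\liminf_n\ \min_{j,l}(S_{jl}-\alpha_j)\ge r/C_0. \tag{S3.4}$$

Under (i), suppose $\tilde p\to\infty$ along a subsequence. Then (S3.4) holds along it for every $r$, so $\min_j\|\tilde\theta_j\|_2\to\infty$ by (B2). This contradicts $D(\tilde\theta)^2\le C\tilde p$. The last assertion follows, and we may now assume (ii).

*Step 2: transfer to $\beta_0$.* By (S3.4) and (B2), there is $\delta>0$ such that every $T_l$ contains an interval of length $c/q$ on which $|\tilde\theta_j|\ge\alpha_j+3\delta$. Call $j$ *weak* if $\min_w|\beta_{0j}(w)|<\delta$, and let $s$ count the weak indices, including all $j>\tilde p$.

For weak $j$, equicontinuity gives an interval of fixed length on which $|\beta_{0j}|\le2\delta$. It contains at least $cq$ disjoint supports $T_l$. Hence $D(\tilde\theta)^2\ge cs$.

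We next choose a competitor $\theta$ with uniformly bounded coordinates.

- If $j$ is not weak, then $\beta_{0j}+\alpha_j\operatorname{sign}\beta_{0j}$ is $m$-smooth on $[0,1]$. Let $\theta_j$ be its approximant from (B3).
- If $j$ is weak, take as coefficients the values of $\beta_{0j}+\alpha_j\operatorname{sign}\beta_{0j}$ at points $t_l\in T_l$. By (B1) and monotonicity, $\zeta_j\{\theta_j(w)\}$ lies between the least and greatest $\beta_{0j}(t_l)$ with $w\in T_l$. Its error is therefore $o(1)$, uniformly in $j$ and $w$.

Thus $D(\theta)^2\le C\tilde pq^{-2m}+o(1)s$. The weak indices contribute at most $C\rho s$ to the last term of (S3.3). By (S2.2) and $\theta_j^2-\tilde\theta_j^2\le2|\theta_j||\theta_j-\tilde\theta_j|$, the others contribute at most $C\rho\tilde p^{1/2}\{D(\theta)+D(\tilde\theta)\}$. Solving the quadratic inequality gives
$$cs\le D(\tilde\theta)^2\le C\tilde p(q^{-2m}+\rho^2)+o(1)s.$$
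So the integer $s$ tends to zero. ■

For Lipschitz $u:[0,1]\to\mathbb R^p$, define $\|u\|_*^2=\|u\|_2^2+q^{-2}\|u'\|_2^2$.

LEMMA 2: *Assume (C1), (C2) and (C5).*

*(a) $\sup_{u\neq0}|\mathrm E_n(\epsilon X^Tu)|/\|u\|_*=O_p\{(pq/n)^{1/2}\}$.*

*(b) Let $1/\tau$ be an integer with $p\log n=o(n\tau)$. With probability tending to one, all Lipschitz $u$ satisfy*
$$\|X^Tu\|_n\ge c\|u\|_2-C\tau\|u'\|_2,\qquad \|X^Tu\|_n+(\mathrm E_n|u|^2)^{1/2}\le C(\|u\|_2+\tau\|u'\|_2).$$

**Proof of Lemma 2:** (a) For every $w$,
$$|u(w)|^2\le\|u\|_2^2+2\|u\|_2\|u'\|_2\le2q\|u\|_*^2.$$
So the functionals $u\mapsto\epsilon_iX_i^Tu(W_i)$ are independent centred elements of the Hilbert space dual to $\|\cdot\|_*$, with second moments at most $Cpq$. Their average has second moment at most $Cpq/n$.

(b) We use the following form of Theorem 1.1 of Tropp (2012). Let $G$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$, and let $\mu_-,\mu_+$ be the extreme eigenvalues of $\mathrm EG$. Then the spectrum of $G$ lies in $[\mu_-/2,2\mu_+]$, except with probability at most $2p\exp\{-\mu_-/(8R)\}$.

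Partition $[0,1]$ into intervals $J$ of length $\tau$, and put $G_J=\mathrm E_n(XX^T1_J)$. Here $R=Cp/n$ and $\mu_\pm\asymp\tau$. All $G_J$ therefore have spectrum in $[c\tau,C\tau]$, except with probability at most $2p\tau^{-1}e^{-cn\tau/p}\to0$.

Let $\bar u$ equal the average of $u$ on each $J$. Then $\|X^T\bar u\|_n\asymp\|\bar u\|_2$. For $w\in J$ and any vector $x$, Cauchy–Schwarz gives $[x^T\{u(w)-\bar u(w)\}]^2\le\tau\int_J(x^Tu')^2$. Consequently,
$$\|u-\bar u\|_2\le\tau\|u'\|_2,\qquad \|X^T(u-\bar u)\|_n^2\le\tau\sum_J\int_Ju'^TG_Ju'\le C\tau^2\|u'\|_2^2.$$
The triangle inequality gives both bounds on $\|X^Tu\|_n$. The case $p=1$, $X=1$, applied to each coordinate, bounds $\mathrm E_n|u|^2$. ■

**Proof of Theorem 1:** By Lemma 1 and (B3), $p=\tilde p$ and there is a nonrandom $\theta^*\in\mathbb F^p$ with
$$|\zeta_j(\theta_j^*)-\beta_{0j}|\le Ca_n,\qquad \alpha_j+\delta/2\le|\theta_j^*|\le C.$$
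Put $g=\hat\theta-\theta^*$, $u=h(\hat\theta)-h(\theta^*)$ and $b=\beta_0-h(\theta^*)$. Comparing the loss at $\hat\theta$ and $\theta^*$ gives
$$\|X^Tu\|_n^2\le2\mathrm E_n(\epsilon X^Tu)+2\|X^Tb\|_n\|X^Tu\|_n+\rho\,\mathrm E_n(|\theta^*|^2-|\hat\theta|^2). \tag{S3.5}$$

By (S2.2) and (B2), we have $|g_j|\le C|u_j|$ and
$$|u_j'|=\big|h_j'(\hat\theta_j)g_j'+\{h_j'(\hat\theta_j)-h_j'(\theta_j^*)\}\theta_j^{*\prime}\big|\le|g_j'|+Cq|g_j|.$$
Since $\|g'\|_2\le Cq\|g\|_2$, we obtain the inverse inequality
$$\|u\|_*+\|g\|_*\le C\|u\|_2.$$
It holds however far $\hat\theta$ is from $\theta^*$, so no consistency step is needed.

By (ii), we can apply Lemma 2(b) with $\tau=o(1/q)$. With probability tending to one, $\|X^Tu\|_n\asymp\|u\|_2$ and $\mathrm E_n|g|\le C\|u\|_2$.

Lemma 2(a) bounds the first term on the right of (S3.5). For the second, (C2) and Markov's inequality give $\|X^Tb\|_n=O_p\{p^{1/2}(a_n+\eta)\}$. For the third, $|\theta^*|^2-|\hat\theta|^2\le Cp^{1/2}|g|$. Therefore
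$$\|u\|_2^2\le O_p\big[p^{1/2}\{(q/n)^{1/2}+a_n+\eta+\rho\}\big]\,\|u\|_2.$$
Finally, $\|\hat\beta-\beta_0\|_2\le\|u\|_2+Cp^{1/2}(a_n+\eta)$. This proves (S3.1), and (S3.2) follows from (C6) and Lemma 1. ■

## S4. Additional results for coefficients with zero regions

This section is not needed for Theorem 1. It drops (C4), allowing zero regions and null covariates, at the price of restrictions on $p$ and the tuning parameters.

THEOREM 2: *Assume (C1)–(C3) and (C5), and let $\beta_{0j}=\zeta_j(\theta_{0j})$ for $j\le\tilde p$, with $\theta_{0j}$ $m$-smooth on $[0,1]$. Suppose $q\asymp n^\nu$ with $0<\nu<1/2$, and*
$$p\log n=o\{(n/q)^{1/2}\},\qquad p\eta=O(q/n),\qquad q\log n/n=o(\rho).$$
*Let $\mu(x)=\sum_{j\le\tilde p}\operatorname{Leb}\{w:||\theta_{0j}(w)|-\alpha_j|\le x\}$. Then*
$$\|\hat\beta-\beta_0\|_2^2=O_p\big[\tilde p(q/n+q^{-2m}+\rho^2)+\rho\,\mu\{C(\rho+1/q)^{1/2}\}\big].$$
*In particular, (S3.2) holds if $\rho=q(\log n)^2/n$ and $\mu(x)\le C\tilde p\,x^a$ for some $a>0$.*

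The last assumption is a margin condition of the type used by Mammen and Tsybakov (1999). It holds with $a=1$ for finitely many fixed $C^1$ functions that meet $\pm\alpha_j$ with nonzero slope.

**Proof of Theorem 2:** *Step 1: the comparison spline.* For $j\le\tilde p$, let $s_j=\sum_l\gamma_{jl}B_l$ approximate $\theta_{0j}$ as in (B3). Applying (B1) to $s_j$ minus a constant gives
$$|\gamma_{jl}-\theta_{0j}(w)|\le\omega:=Cq^{-1/2},\qquad w\in T_l.$$
Obtain $\theta_j^*$ by deleting the terms with $|\gamma_{jl}|\le\alpha_j-2\omega$. Wherever a deleted term acts, all acting coefficients lie in $[-\alpha_j,\alpha_j]$. Hence $\zeta_j(\theta_j^*)=\zeta_j(s_j)$, which is within $Cq^{-m}$ of $\beta_{0j}$. For $j>\tilde p$, put $\theta_j^*=0$. It suffices to bound $f=\hat\beta-\zeta(\theta^*)$.

*Step 2: reduction to cells.* Define $g,u,b$ as before. Since $|X^T(u-f)|\le Cp\eta$, inequality (S3.5) gives
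$$\tfrac14\|X^Tf\|_n^2\le2\mathrm E_n(\epsilon X^Tf)+\rho\,\mathrm E_n(|\theta^*|^2-|\hat\theta|^2)+R_n,\qquad R_n=O_p(q/n+\tilde pq^{-2m}).$$
Let $N_{jI}$ indicate that $f_j\not\equiv0$ on the cell $I$. Since $|\hat\theta_j|\le|f_j|+C$, (B2) yields
$$\|f'\|_2^2\le Cq^2\|f\|_2^2+Cq\sum_{j,I}N_{jI}.$$
Apply both bounds of Lemma 2(b) with $\tau\asymp(nq)^{-1/2}$. With probability tending to one, for a small constant $\kappa>0$,
$$\kappa\|f\|_2^2\le R_n+\sum_{j,I}\Delta_{jI},$$
where
$$\Delta_{jI}=\mathrm E_n\big[\{2\epsilon X_jf_j-2\kappa f_j^2+\rho(\theta_j^{*2}-\hat\theta_j^2)\}1_I\big]+CN_{jI}/n.$$
As $\tau=o(1/q)$, the scalar case in the proof of Lemma 2(b) also shows that every interval of length of order $1/q$ has empirical mass of order $1/q$.

*Step 3: the noise on a cell.* For an interval $J$, consider the vectors $\{X_{ij}P(W_i)1_J(W_i)\}_{i\le n}$ with $P$ a polynomial of degree at most $k$. Let $Q_j(J)$ be the squared length of the projection of $(\epsilon_i)_{i\le n}$ onto this space. Cauchy–Schwarz and (C1) give
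$$\mathrm E_n\{(2\epsilon X_jP-\kappa P^2)1_J\}\le CQ_j(J)/n.$$
For each cell, $\mathrm EQ_j(I)\le C$. Given the design, there are at most $pn^2$ nonzero spaces of this form, each of dimension at most $k+1$. By (C3) and a union bound over their orthonormal bases, $\max_{j,J}Q_j(J)\le C\log n$ with probability tending to one.

Each cell splits into at most $4k+1$ intervals on which $f_j$ is a polynomial. Hence
$$\Delta_{jI}\le C\log n/n+\rho\,\mathrm E_n\{(\theta_j^{*2}-\hat\theta_j^2)1_I\}\le C\rho/q. \tag{S4.1}$$

*Step 4: three kinds of cell.* Put $\delta_n=A\rho^{1/2}$, with $A$ a large constant.

(a) Suppose $\theta_j^*\equiv0$ on $I$. If $N_{jI}=0$, then $\Delta_{jI}\le0$. Otherwise $|\hat\theta_j|\ge\alpha_j/2$ on a subinterval of length $c/q$, by (B2). Then (S4.1) gives $\Delta_{jI}\le C\log n/n-c\rho/q\le0$. This covers all $j>\tilde p$.

(b) Suppose $|\theta_j^*|\ge\alpha_j+\delta_n$ on $I$. If $\sup_I|g_j|\le\delta_n$, then $f_j=g_j$ is a polynomial on $I$, and $\rho(\theta_j^{*2}-\hat\theta_j^2)\le\kappa f_j^2+C\rho^2$. Thus
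$$\Delta_{jI}\le C\{1+Q_j(I)\}/n+C\rho^2/q,$$
and these bounds sum to $O_p\{\tilde p(q/n+\rho^2)\}$.

If instead $\sup_I|g_j|>\delta_n$, then $|f_j|\ge\min(|g_j|,\delta_n)$ and (B2) give $\int_If_j^2\ge cA^2\rho/q$. For large $A$, (S4.1) yields $\Delta_{jI}\le(\kappa/2)\int_If_j^2$. These terms are absorbed by $\kappa\|f\|_2^2$.

(c) On any remaining cell, some retained coefficient acts, and $|s_j|<\alpha_j+\delta_n$ somewhere. By Step 1, $\alpha_j-3\omega\le|\theta_{0j}|\le\alpha_j+\delta_n+\omega$ throughout the cell. There are at most $Cq\,\mu(\delta_n+3\omega)$ such pairs $(j,I)$, and each contributes at most $C\rho/q$.

Adding the three contributions proves the theorem. ■

## S5. Additional examples on the original statement

In both examples $p=1$, $X=1$, $\alpha_1=1$, $W$ is uniform, and $\epsilon=\pm1$ with equal probabilities.

**The ridge term cannot be omitted.** Take $\beta_0\equiv1=\zeta(2)$, $m=1$, $q\asymp n^{1/5}$, $\rho=n^{-1/4}$ and $\eta=1/n$. These choices satisfy (C6).

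By (S3.3), (S2.2) and (B2), $\sup|\tilde\theta-2|^2=O(q\rho)\to0$. So $l_n''(\gamma)=2\mathrm E_n[\{1+o(1)\}BB^T]$ uniformly on $|\gamma-\tilde\gamma|\le1/2$. Lemma 2(b), (B1) and (B2) then verify (C4).

The proof of Theorem 1 shows that $g=\hat\theta-2$ satisfies $\sup|g|=O_p(q^{1/2}\rho)=o_p(1)$. Thus $g=\hat\beta-\beta_0$ with probability tending to one. Stationarity of $l_n$ along constant functions reads $\mathrm E_n[\{Y-h(\hat\theta)\}h'(\hat\theta)]=\rho\,\mathrm E_n\hat\theta$, whence
$$(1+\rho)\,\mathrm E_ng=-2\rho+O_p(n^{-1/2}).$$
By Lemma 2(b), $\|\hat\beta-\beta_0\|_2\ge cn^{-1/4}$ with probability tending to one. Yet $\beta_0$ lies in the sieve, and $(q/n)^{1/2}+\eta\asymp n^{-2/5}$.

**Mere invertibility cannot replace (C4).** Yang et al. also phrase their condition as invertibility of $\mathrm E(UX^T)$, where $U_j=X_jh_j'(\tilde\theta_j)$. Here this always holds, because $h'>0$.

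Take $\beta_0(w)=(w-1/2)_+^2$, $m=3$, and an odd number $K\asymp n^{1/7}$ of equal cells. For any $\theta\in\mathbb F$, rescale the middle cell by $x=K(w-1/2)$ and $P=K^2(\theta-1)$. Since $\beta_0\ge0$,
$$\|\zeta(\theta)-\beta_0\|_2^2\ge K^{-5}\inf_{\deg P\le k}\int_{-1/2}^{1/2}\{P(x)_+-x_+^2\}^2\,dx.$$
The infimum is positive. Otherwise a sequence of positive parts would converge almost everywhere to $x_+^2$. The polynomials would then converge to $x^2$ at $k+1$ positive points, and hence uniformly, giving the wrong limit for $x<0$.

Every estimator in the sieve therefore has error at least $cq^{-5/2}$, whereas (S3.2) would give $O_p(q^{-3})$. By (B3), this $\beta_0$ is also not the soft-thresholding of any $3$-smooth function, contrary to Lemma 1 of Yang et al. This is why Theorem 2 assumes that representation.
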